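# ADAM LEAVES THE KERNEL REGIME UNDER SKEWED LABEL NOISE: A THIRD ∞-WIDTH LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over a bounded number of steps, a wide network in the neural tangent parameterization keeps its features frozen, under Adam as under SGD. We show that for Adam this regime can be transient, and we identify the limit that replaces it. We study smooth MLPs of any depth whose hidden matrices are trained with cross-entropy, on finitely many nondegenerate inputs with freshly drawn noisy labels. Suppose that $(1-\beta_2)/B$ is small, where $B$ is the batch size, and that the learning rate decreases to zero. Train until the cumulative learning rate is $\tau\sqrt n$, with $\tau$ in an initial interval independent of the width $n$. The network then converges to a deterministic flow. Its features evolve as in the $\mu$ limit, while its predictions become multipliers that enforce a constraint. If some label distribution has a nonzero third central moment, the features of every trained layer move by $\Theta(1)$, and they also do so at small constant learning rates. Under SGD they do not move on this time scale.

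## 1 INTRODUCTION

Littwin & Yang (2023) derived two infinite-width limits for adaptive optimizers. The $\mu$ limit learns features. The adaptive neural tangent (ANTK) limit does not, although it is nonlinear in the loss derivative. Yang & Littwin (2023) extended this to a dichotomy with the same shape as the one for SGD. These results suggest that the parameterization alone decides whether a wide network learns features. They hold the number of steps fixed, and so leave open what the nonlinearity does over long training.

We show that it can end the kernel regime. An SGD update is a linear combination of the gradients of the training outputs. If its mean does not change those outputs, its mean is zero. An Adam update need not lie in that span. With $N$ training inputs, the $N$ predictions can adjust to cancel $N$ components of the mean update, but the other components keep accumulating. After a cumulative learning rate of order $\sqrt n$, they have moved the features by order one.

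This happens in an ordinary setting. For binary labels with probabilities in $(0,1)$, our skewness condition only asks that one of the probabilities differ from $1/2$.

**Key Technical Contribution:** The Master Theorem of Littwin & Yang applies to programs of fixed length, whereas our runs have a diverging number of steps. We prove an averaging theorem that reduces such a run to fixed programs. The obstacle is that deep backpropagation has no width-independent Lipschitz constant. We use a comparison estimate that needs tail bounds only for the limiting trajectory, and obtain those bounds from the Tensor Programs calculus.

**Our Contributions:** In the setting of Assumption 4.1, we prove the following.

1. For any depth, and any admissible optimizer satisfying a stability condition, long training converges to a constrained flow on an initial interval of rescaled time. The convergence is exact for vanishing learning rates and approximate for small constant ones. Adam satisfies the condition when $(1-\beta_2)/B$ is small (Theorem 4.3, Proposition 4.4).
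2. For Adam with skewed labels, this flow moves every trained layer. SGD stays lazy on the same time scale (Theorem 4.5, Proposition 4.6).
3. With two hidden layers, $\inf\phi'>0$ and small $(1-\beta_2)/B$, the limit holds for all rescaled times. Under skewness and one further rank condition, the features never stop (Theorem 4.7).
4. For sine networks with two hidden layers, skewed labels and large $\epsilon$, outputs at unseen inputs grow to order $\sqrt n$ (Proposition 4.8).

**Paper Organization:** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results. Section 5 gives the two general theorems behind them, and Section 6 outlines their proofs. Complete proofs are in the appendix.

## 2 RELATED WORK

The kernel limit is due to Jacot et al. (2018), the role of the output scale to Chizat et al. (2019), and the $\mu$ limit to Yang & Hu (2021). Adaptive versions appear in Littwin & Yang (2023), Yang & Littwin (2023) and Malladi et al. (2023). Agazzi et al. (2026) and Wen et al. (2026) quantify finite-width errors of Tensor Programs. Huffman & Cohen (2026) study noiseless mean-field Adam over long times.

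That Adam's mean update is biased is known from Reddi et al. (2018). Dereich & Jentzen (2024) identify the mean vector field that Adam follows, and Dereich et al. (2025) tie its bias on quadratic problems to asymmetry of the data. Our function $b$ is this vector field. We show that a wide network cannot cancel the bias by shifting its predictions, and we compute the resulting motion.

Motion along a manifold of minimizers has been studied in fixed dimension, for SGD by Blanc et al. (2020) and Li et al. (2022), and for Adam by Li et al. (2025) and Zhang et al. (2026). The last of these is closest to our mechanism, since it finds a drift even where sharpness is constant. Those Adam limits tie $\beta_2$ to a vanishing learning rate. Here $\beta_2$ is fixed, the width diverges, and the drift is of first order in the learning rate.

Our tools have precedents. Two-time-scale averaging is classical (Borkar, 1997). Limiting weight operators appear in Yang & Littwin (2023) and Chizat et al. (2024). Our response bounds follow ideas from dynamical mean-field theory (Celentano et al., 2021; Bordelon & Pehlevan, 2022). The truncated Grönwall argument is of the type used by Yudovich (1963).

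## 3 PRELIMINARIES

**Data:** There are $N$ inputs $\xi_1,\dots,\xi_N\in\mathbb R^d$. Input $i$ has a label distribution $\nu_i$ on $[0,1]$, with mean $p_i\in(0,1)$ and third central moment $\kappa_i$. For binary labels, $\kappa_i=p_i(1-p_i)(1-2p_i)$.

Each step draws $B$ independent pairs $(i_j,y_j)$, with $i_j$ uniform and $y_j\sim\nu_{i_j}$. The loss is $\log(1+e^f)-yf$. At predicted probabilities $u\in[0,1]^N$, the batch loss has output gradient

$$\chi(u)=\frac1B\sum_{j=1}^B(u_{i_j}-y_j)e_{i_j},\qquad \mathbb E\chi(u)=\frac{u-p}{N}.$$

We write $\chi_t$ for the copy drawn at step $t$.

**Entrywise Optimizers:** Let $g=(g_0,g_1,\dots)$ be a bounded history of scalar gradients, most recent first. Put $|g|_\lambda=\sum_s\lambda^s|g_s|$.

**Definition 3.1.** Update rules $Q_t$ are *admissible* if there are $\lambda\in(0,1)$ and a function $Q$ with the following properties. First, $Q(0)=0$. Second, with respect to $|\cdot|_\lambda$, the function $Q$ is Lipschitz and has continuous partial derivatives. Third, $\sup_{g\ne0}|Q_t(g)-Q(g)|/|g|_\lambda$ is finite and tends to zero as $t\to\infty$.

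SGD has $Q(g)=g_0$. For Adam (Kingma & Ba, 2015) we use the smooth form in Yang & Littwin (2023):

$$Q(g)=\frac{m}{\sqrt{v+\epsilon^2}},\qquad m=(1-\beta_1)\sum_s\beta_1^sg_s,\qquad v=(1-\beta_2)\sum_s\beta_2^sg_s^2 .$$

We always take $\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$, with $\beta_1^2<\beta_2$ or $\beta_1=0$. Adam is then admissible, with or without bias correction (Appendix D.1).

**MLPs and Their Parameterization:** Give $\Omega=[n]$ the uniform probability measure. Vectors lie in $L^2(\Omega)$ and arrays in $L^2(\Omega^2)$, so $\|\cdot\|$ is a root mean square. An array acts by $(\Theta x)_\alpha=\frac1n\sum_\beta\Theta_{\alpha\beta}x_\beta$.

All initial weights are independent. The entries of $W^1\in\mathbb R^{n\times d}$ and $a\in\mathbb R^n$ are $\mathcal N(0,1)$, and those of the matrices $W^2,\dots,W^L$ are $\mathcal N(0,1/n)$. As in Littwin & Yang (2023), the outer layers are fixed. We write the change in the hidden matrices as arrays $\Theta=(\Theta^2,\dots,\Theta^L)$. At an input $\xi$, for $2\le l\le L$,

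$$x^1=\phi(W^1\xi),\quad h^l=(W^l+\Theta^l)x^{l-1},\quad x^l=\phi(h^l),\quad F=\langle a,x^L\rangle,\tag{1}$$

$$dx^L=a,\quad dh^l=\phi'(h^l)\,dx^l,\quad dx^{l-1}=(W^l+\Theta^l)^\top dh^l,\quad \psi^l=dh^l\otimes x^{l-1}.\tag{2}$$

Thus $\psi(\xi)=(\psi^l(\xi))_l$ is the gradient of $F(\xi)$ in $\Theta$. A subscript $i$ means evaluation at $\xi_i$. A symbol with no input denotes the $N$-tuple over the training inputs. In particular, each entry of $\psi$ lies in $\mathbb R^N$.

Training starts at $\Theta_0=0$. With $\sigma$ the logistic function, it follows

$$f_t=\Lambda F_{\Theta_t},\quad u_t=\sigma(f_t),\quad g_t=\chi_t(u_t)\cdot\psi_{\Theta_t},\quad \Theta_{t+1}=\Theta_t-\frac{\eta_t}{\Lambda}Q_t(g_t,\dots,g_0,0,\dots).\tag{3}$$

The choice $\Lambda=\sqrt n$ is exactly the ANTK parameterization, including its scaling of $\epsilon$. The choice $\Lambda=1$ is the $\mu$ parameterization. Our results hold for **every** sequence $\Lambda=\Lambda_n\to\infty$.

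**The Infinite-Width Network:** We use the Master Theorem of Littwin & Yang (2023, Definition 5.3 and Theorem 5.4). A program builds vectors from $a$ and the columns of $W^1$. It may multiply by $W^l$ or $W^{l\top}$, and may apply a pseudo-Lipschitz function of several coordinates, averaging over all but one. Each vector $y$ receives a random variable $Z^y$, and averaged coordinates become expectations over independent copies. The theorem says that pseudo-Lipschitz averages in a fixed program converge almost surely to the corresponding expectations.

For a matrix product the rule is

$$Z^{Wy}=\hat Z^{Wy}+\sum_{z}Z^{z}\,\mathbb E\frac{\partial Z^y}{\partial\hat Z^{W^\top z}},\tag{4}$$

summed over earlier products $W^\top z$. The hatted variables are centered and jointly Gaussian, with $\mathbb E\hat Z^{Wy}\hat Z^{Wy'}=\mathbb EZ^yZ^{y'}$. The families for different matrices are independent of each other and of the initial vectors. Here $W$ and $W^\top$ count as different.

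By Kolmogorov extension, the variables of all programs live on one probability space $\mathring\Omega$, with the $\sigma$-algebra they generate. They are dense in $L^2(\mathring\Omega)$, since they include all bounded Lipschitz cylinder functions. As $\|W^l\|_{\rm op}\to2$, the map $Z^y\mapsto Z^{W^ly}$ extends to a linear operator of norm at most $2$. Its adjoint is $Z^y\mapsto Z^{W^{l\top}y}$. Equations (1) and (2) therefore make sense on $\mathring\Omega$.

## 4 LONG TRAINING OF AN MLP

**Assumption 4.1.** We have $L\ge2$. The activation $\phi$ is $C^2$ and not affine, and $\phi',\phi''$ are bounded. The infinite-width Gram matrix $\Sigma_{ij}=\mathbb E[x_i^1x_j^1]$ is positive definite. The learning rates $\eta_t>0$ are nonincreasing and independent of $n$, and $\sum_t\eta_t=\infty$.

This assumption is in force throughout. The condition on $\Sigma$ holds for nonzero, pairwise nonparallel inputs, because otherwise finite differences would force $\phi$ to be a polynomial.

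**Notations:** Put $\eta_\infty=\lim\eta_t$. The rescaled time is $\tau_t=\Lambda^{-1}\sum_{s<t}\eta_s$, and $t(\tau)$ is the first step with $\tau_t\ge\tau$. A ring marks a quantity on the limiting trajectory. Everything except $n$ and $\Lambda$ is fixed in our limits.

### 4.1 THE CONSTRAINED LIMIT

One step changes the outputs by $O(\eta_t)$ and the features by $O(\eta_t/\Lambda)$. The outputs should therefore equilibrate while the features barely move. With both frozen, the mean update of an entry with tangent feature $\psi\in\mathbb R^N$ is

$$b(\psi,u)=\mathbb E\,Q\big(\chi_0(u)\cdot\psi,\ \chi_1(u)\cdot\psi,\ \dots\big).$$

The training outputs then drift in the direction $-\mathcal K_\Theta(u)$, where

$$\mathcal K_\Theta(u)_i=\langle\psi_i,\,b(\psi,u)\rangle .$$

We write $\mathcal K_0$ for this map on $\mathring\Omega$ at $\Theta=0$. It is the ANTK operator averaged over batches. Requiring equilibrium of the outputs gives the *constrained flow* on $\mathring\Omega$:

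$$\partial_\tau\mathring\Theta_\tau=-b(\mathring\psi_\tau,\mathring u_\tau),\qquad \mathcal K_{\mathring\Theta_\tau}(\mathring u_\tau)=0,\qquad \mathring\Theta_0=0.\tag{5}$$

A solution consists of a $C^1$ path $\mathring\Theta$ and values $\mathring u_\tau\in[0,1]^N$.

**Definition 4.2.** A map $\mathcal K:[0,1]^N\to\mathbb R^N$ is *$c$-stable* if some $u^\star\in[c,1-c]^N$ satisfies $(u-u^\star)\cdot\mathcal K(u)\ge c|u-u^\star|^2$ for all $u$. It is *stable* if this holds for some $c>0$.

For continuous $\mathcal K$, the point $u^\star$ is its unique zero.

**Theorem 4.3.** *Let the optimizer be admissible and $\mathcal K_0$ stable. Then (5) has a unique solution on some interval $[0,\tau_0]$ with $\tau_0>0$. Fix $\tau\le\tau_0$, a layer $l\ge2$, a finite list $\boldsymbol\xi$ of arbitrary inputs, and a Lipschitz function $\varphi$. If $\eta_\infty=0$, then for $t=t(\tau)$, in probability,*

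$$\frac1n\sum_\alpha\varphi\big(h^l_0(\boldsymbol\xi)_\alpha,h^l_t(\boldsymbol\xi)_\alpha\big)\to\mathbb E\varphi\big(\mathring h^l_0(\boldsymbol\xi),\mathring h^l_\tau(\boldsymbol\xi)\big),$$

$$\frac{f_t(\boldsymbol\xi)}{\Lambda}\to\mathring F_\tau(\boldsymbol\xi),\qquad \frac1\Lambda\sum_{s<t}\eta_s|u_s-\mathring u_{\tau_s}|\to0 .$$

*Moreover, for each $\delta>0$ there is $\eta^*>0$ such that, whenever $\eta_\infty\le\eta^*$, these statements hold up to error $\delta$ with probability tending to one.*

The constraint in (5) says that $\mathring F_\tau(\xi_i)=0$ at all times. For $L=2$ the flow gives

$$\partial_\tau\mathring h^2(\xi)=-\mathbb E_{x^1}\Big[b\big(a\phi'(\mathring h^2)\odot x^1,\mathring u_\tau\big)\,x^1(\xi)\Big],\qquad \mathbb E\big[a\phi(\mathring h_i^2)\big]=0 .$$

The first equation is the batch-averaged, continuous-time form of the $\mu$ limit in Littwin & Yang (2023, Theorem 4.2). In that limit the predictions are read off the features. Here they take whatever values preserve the second equation.

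**Proposition 4.4.** *There is $\delta_0>0$, depending on the network, the data and $\epsilon$, such that Adam's $\mathcal K_0$ is stable whenever $(1-\beta_2)/B\le\delta_0$.*

This covers any batch size when $\beta_2$ is close enough to one, and any allowed $\beta_1,\beta_2$ when the batch is large enough.

### 4.2 FEATURE LEARNING IN THE KERNEL PARAMETERIZATION

For SGD, $b=(u-p)\cdot\psi/N$ vanishes identically at $u=p$. For Adam, Taylor expansion gives

$$b(\psi,u)=\frac{(u-p)\cdot\psi}{N\epsilon}-\frac{\mathbb E[mv]}{2\epsilon^3}+O\Big(\frac{|\psi|^5}{\epsilon^5}\Big).\tag{6}$$

Canceling the linear term forces $u=p$. The gradients are then independent and centered, so only equal-time terms contribute to $\mathbb E[mv]$:

$$\mathbb E[mv]\Big|_{u=p}=-\gamma\sum_i\kappa_i\psi_i^3,\qquad \gamma=\frac{(1-\beta_1)(1-\beta_2)}{(1-\beta_1\beta_2)NB^2}.\tag{7}$$

If $\kappa\ne0$, no prediction cancels both terms.

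**Theorem 4.5.** *Train with Adam, and suppose $\mathcal K_0$ is stable and $\kappa\neq0$. There are $c,C,\tau_1>0$ with the following property. For each $\tau\in(0,\tau_1]$ there is $\eta^*>0$ such that, if $\eta_\infty\le\eta^*$, then with probability tending to one*

$$c\tau\le\|x^l_{t(\tau)}-x^l_0\|\le C\tau\qquad\text{for every }l=2,\dots,L.$$

*If instead every $\nu_i$ is symmetric about its mean, the flow is at rest. For binary labels, it is therefore at rest exactly when every $p_i$ equals $1/2$.*

**Proposition 4.6.** *Under SGD, $\max_{t\le t(\tau)}\|\Theta_t\|\to0$ in probability for every $\tau<\infty$. No smallness of the learning rate is needed.*

So in the ANTK parameterization at a small constant learning rate, Adam's kernel regime lasts for order $\sqrt n$ steps in this setting. The constant $c$ may be small, but it does not depend on the schedule. A decaying schedule with infinite sum only postpones the motion.

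The next result shows that the motion can be permanent.

**Theorem 4.7.** *Let $L=2$ and $\inf\phi'>0$, and train with Adam. If $(1-\beta_2)/B$ is small enough, the conclusions of Theorem 4.3 hold for every finite $\tau_0$. If also $\kappa\ne0$ and the matrix $\Sigma^{(3)}_{ij}=\mathbb E[x_i^1(x_j^1)^3]$ is invertible, then*

$$\inf_{\tau\ge0}\|\partial_\tau\mathring x^2_\tau\|>0 .$$

For example, $\Sigma^{(3)}$ is invertible when $\phi$ is odd and the inputs are orthonormal. Finally, the constraint binds only the training inputs.

**Proposition 4.8.** *Let $L=2$, $\phi=\sin$ and $\kappa\ne0$, with pairwise nonparallel unit inputs. Fix $\beta_1,\beta_2,B$. For almost every $\xi\in\mathbb R^d$ and all $\epsilon$ large enough in terms of $\xi$, Adam's $\mathcal K_0$ is stable and $\partial_\tau\mathring F_\tau(\xi)|_{\tau=0}\neq0$. Hence, if $\eta_\infty=0$ and $\tau>0$ is small, $|f_{t(\tau)}(\xi)|$ has order $\Lambda$.*

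## 5 TENSOR PROGRAMS OVER LONG HORIZONS

### 5.1 LIFTS AND REGULAR SOLUTIONS

We need to compare objects on $[n]$ with objects on $\mathring\Omega$. Call program vectors, and finite sums of their outer products, *simple*. A simple object $y$ has a limit $Z^y$. These limits are dense in $L^2(\mathring\Omega)$ and $L^2(\mathring\Omega^2)$ respectively.

**Definition 5.1.** A sequence of random vectors or arrays $v^n$ *lifts* $V$ if $\|v^n-y\|\to\|V-Z^y\|$ in probability for every simple $y$ of the same type.

Every $V$ has a lift depending only on the initialization, and any two lifts are asymptotically equal (Lemma A.3).

We measure the tails of the backward pass by

$$T_M(\Theta)=\sum_{l=2}^L\sum_{i=1}^N\big\|(|dx_i^l|-M)_+\big\| .$$

**Definition 5.2.** A solution of (5) is *regular* on $[0,\bar\tau]$ if there is $c>0$ such that, for all $\tau\le\bar\tau$, the map $\mathcal K_{\mathring\Theta_\tau}$ is $c$-stable and $T_M(\mathring\Theta_\tau)\le c^{-1}e^{-cM^2}$ for every $M\ge1$.

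### 5.2 THE AVERAGING THEOREM

**Theorem 5.3.** *Let the optimizer be admissible, and let (5) have a regular solution on $[0,\bar\tau]$. For each $\delta>0$ there is $\eta^*>0$ such that the following holds when $\eta_\infty\le\eta^*$. For every $\tau\le\bar\tau$ and every lift $\bar\Theta$ of $\mathring\Theta_\tau$, with probability tending to one,*

$$\|\Theta_{t(\tau)}-\bar\Theta\|+\frac1\Lambda\sum_{s<t(\tau)}\eta_s|u_s-\mathring u_{\tau_s}|\le\delta .$$

In particular, when $\eta_\infty=0$, the trained weights themselves lift the flow.

**Theorem 5.4.** *If the optimizer is admissible and $\mathcal K_0$ is stable, then (5) has a regular solution on some interval $[0,\tau_0]$ with $\tau_0>0$. On any interval where a regular solution exists, it is the only solution.*

## 6 PROOF SKETCH

**Core Insight:** The only operation in (1) and (2) that is not Lipschitz on bounded sets is the product $\phi'(h)\,dx$. When comparing two networks, it is enough to truncate $dx$ at level $M$ in one of them. This costs a Lipschitz constant $CM$ and an error $T_M$. If that network has Gaussian tails, Grönwall's inequality leaves an error $e^{CM\tau-cM^2}$, which vanishes as $M\to\infty$. We never need the tails of the network being trained.

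**Part 1:** An Euler scheme for (5) is a Tensor Program. We bound the derivatives in (4) uniformly in the step size. Forward responses are controlled from the bottom layer up, and backward responses from the top layer down. Their interaction is small over short times. This gives Gaussian tails and Theorem 5.4.

**Part 2:** We cut the run into finitely many blocks of rescaled time. Within a block, the cross-entropy against the soft labels $\mathring u_\tau$ is a Lyapunov function for the outputs. It keeps $u_t$ near $\mathring u_\tau$ on average. The batch noise cancels, so each block performs approximately one Euler step. This gives Theorem 5.3.

## 7 CONCLUSION

Over long training, the optimizer can decide whether a wide network changes its features. With skewed labels and stable output dynamics, Adam leaves the kernel regime and follows a third infinite-width limit, which is the same for every $\Lambda\to\infty$.

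Our results concern finite input sets, noisy labels and fixed outer layers. Outside Theorem 4.7 the limit is local in rescaled time, and at constant learning rates it is approximate. We have not shown that the new features improve generalization. Proposition 4.8 shows that they can destabilize predictions away from the data.

**Appendix organization** Appendix A collects estimates used throughout. Appendices B and C prove Theorems 5.4 and 5.3. Appendix D proves the results of Section 4.

## A HELPER LEMMAS

At finite width we work on the event that $\|W^l\|_{\rm op}\le3$ for $l\ge2$, and that $a$ and the relevant $x^1(\xi)$ have bounded norm. Its probability tends to one. Constants $C,c>0$ may change between lines and never depend on $n$.

Since $\chi(u)$ is bounded and affine in $u$, admissibility and dominated convergence show that $b$ is $C^1$, with

$$b(0,u)=0,\qquad|\nabla_\psi b|\le C,\qquad|\nabla_ub|\le C|\psi|.\tag{8}$$

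**Lemma A.1.** *On $[n]$ or $\mathring\Omega$, let $\|\Theta\|,\|\bar\Theta\|\le R$. With $C$ depending on $R$, all quantities in (1) and (2) have norm at most $C$, and $h^l,x^l,F$ are $C$-Lipschitz in $\Theta$. For $M\ge1$,*

$$\|dx-\overline{dx}\|+\|\psi-\bar\psi\|\le CM\|\Theta-\bar\Theta\|+CT_M(\bar\Theta).\tag{9}$$

*If $\mathcal K_{\bar\Theta}$ is $c$-stable with zero $\bar u$, and $\mathcal K_\Theta(u)=0$, then, with $C$ also depending on $c$,*

$$|u-\bar u|+\|b(\psi,u)-b(\bar\psi,\bar u)\|\le C\|\psi-\bar\psi\|.\tag{10}$$

*Proof.* The operator norm of an array is at most its $L^2$ norm. The first claims follow by induction over layers. Next, pointwise,

$$|dh^l_i-\overline{dh}^l_i|\le C|dx_i^l-\overline{dx}_i^l|+CM|h_i^l-\bar h_i^l|+C(|\overline{dx}_i^l|-M)_+ .$$

Also $\|dx^{l-1}-\overline{dx}^{l-1}\|\le C\|dh^l-\overline{dh}^l\|+C\|\Theta-\bar\Theta\|$. Downward induction gives (9). Only one power of $M$ appears, because $M$ multiplies only forward differences.

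By (8), $\sup_u|\mathcal K_\Theta(u)-\mathcal K_{\bar\Theta}(u)|\le C\|\psi-\bar\psi\|$. Stability gives

$$c|u-\bar u|^2\le(u-\bar u)\cdot\big(\mathcal K_{\bar\Theta}(u)-\mathcal K_\Theta(u)\big).$$

Together with (8), this proves (10). ∎

For fixed $\bar\Theta$ we have $T_M(\bar\Theta)\to0$ as $M\to\infty$. So (9) shows that $dx$ and $\psi$ are continuous in $\Theta$. The integrands defining $\mathcal K_\Theta$ and its derivative are continuous and $O(|\psi|^2)$. Hence $\Theta\mapsto\mathcal K_\Theta$ is continuous into $C^1([0,1]^N)$.

**Lemma A.2.** *If $\mathcal K$ is $C^1$ and $c$-stable, then every $\mathcal K'$ sufficiently close to it in $C^1$ is $c/2$-stable. Their zeros differ by at most $\|\mathcal K-\mathcal K'\|_\infty/c$.*

*Proof.* The symmetric part of $D\mathcal K(u^\star)$ is at least $c$. Choose a ball about $u^\star$, of radius $r\le c/2$, on which it is at least $3c/4$. Let $\delta=\|\mathcal K'-\mathcal K\|_{C^1}$ be small.

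On the boundary of the ball, $(u-u^\star)\cdot\mathcal K'(u)\ge cr^2-\delta r>0$. By Brouwer's theorem, $\mathcal K'$ has a zero $u'$ in the ball. Stability of $\mathcal K$ gives $|u'-u^\star|\le\delta/c$.

Inside the ball, $\mathcal K'$ is $c/2$-strongly monotone, which gives the required inequality. Outside it, for small $\delta$,

$$(u-u')\cdot\mathcal K'(u)\ge c|u-u^\star|^2-O(\delta)\ge\tfrac c2|u-u'|^2 .\qquad∎$$

**Lemma A.3.** *Every square-integrable vector or array on $\mathring\Omega$ has a lift depending only on the initialization. Two lifts of the same object differ by $o_P(1)$. Lifts are preserved by the operations in (1) and (2) and by entrywise Lipschitz maps. Inner products of lifts converge in probability.*

*Proof.* Choose simple $y_j$ with $Z^{y_j}\to V$, and let $j$ grow slowly enough with $n$. The Master Theorem shows that this is a lift. Any two lifts are within $2\|V-Z^{y_j}\|+o_P(1)$ of each other, for every $j$.

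Consider matrix products, outer products, the action of an array or its transpose, inner products, and entrywise Lipschitz maps. On simple arguments the claims follow from the Master Theorem. Indeed, the squared distance from the result to a simple object is a pseudo-Lipschitz average over one or two coordinates. Each operation is Lipschitz on bounded sets, uniformly in $n$. Approximating the arguments by simple objects therefore extends the claims to all lifts.

For $\phi'(h)\,dx$, clip $dx$ to $[-M,M]$. The resulting map is Lipschitz. The error is at most $C\|(|dx|-M)_+\|$, whose limit in $n$ tends to zero as $M\to\infty$. ∎

## B PROOF OF THEOREM 5.4

### B.1 GAUSSIAN TAILS

Write $\|\cdot\|_{\rm sg}$ for the subgaussian norm.

**Lemma B.1.** *There are $\tau_0,C>0$ with the following property. For any $\Delta>0$ and any deterministic $u_k\in[0,1]^N$, consider the iteration on $\mathring\Omega$*

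$$\Theta_0=0,\qquad\Theta_{k+1}=\Theta_k-\Delta\,b(\psi_k,u_k).\tag{11}$$

*Then $\|dx_k^l\|_{\rm sg}\le C$ for $2\le l\le L$ and $k\Delta\le\tau_0$.*

*Proof.* In this proof subscripts are step indices and the variables are $\mathbb R^N$-valued. For small $\tau_0\le1$, Lemma A.1 and (8) give $\|\Theta_k\|\le Ck\Delta\le1$. All forward and backward variables thus have bounded $L^2$ norms.

Substituting (11) into (1) and (2) gives a Tensor Program. Let $\hat h_k^l$ be the Gaussian part of $W^lx_k^{l-1}$, and $\widehat{dx}_k^l$ that of $W^{l+1\top}dh_k^{l+1}$. Both have bounded variance. Define the $N\times N$ response matrices

$$A^l_{ks}=\mathbb E\frac{\partial x_k^l}{\partial\widehat{dx}_s^l},\qquad D^l_{ks}=\mathbb E\frac{\partial\,dh_k^l}{\partial\hat h_s^l},\qquad A^1_{ks}=0 .$$

By (4), layer $l$ satisfies

$$h_k^l=\hat h_k^l+\sum_{s<k}P^l_{ks}(dh_s^l),\qquad dx_k^l=\widehat{dx}_k^l+\sum_{s\le k}R^l_{ks}(x_s^l),\tag{12}$$

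where

$$P^l_{ks}(z)=A^{l-1}_{ks}z-\Delta\,\mathbb E\big[b(z\odot x_s^{l-1},u_s)\,x_k^{l-1}\big],$$

$$R^l_{ks}(z)=D^{l+1}_{ks}z-\Delta\mathbf 1_{s<k}\,\mathbb E\big[b(dh_s^{l+1}\odot z,u_s)\,dh_k^{l+1}\big].$$

For $l=L$ take $R^L=0$ and $\widehat{dx}^L=(a,\dots,a)$. These maps are deterministic and $C^1$, and they vanish at zero. By (8), the second term of each has Lipschitz constant at most $C\Delta$.

We will prove, for constants $\alpha_l,r_l$ chosen below, that

$$\operatorname{Lip}P^l_{ks}\le\alpha_l\Delta,\qquad\sum_{s\le k}\operatorname{Lip}R^l_{ks}\le r_l.\tag{13}$$

We first derive the consequences of (13) within one layer, dropping $l$. Here $C$ does not depend on $\alpha$ or $r$.

*Tails.* From (12) and $|dh|\le C|dx|$,

$$\|h_k\|_{\rm sg}\le C+C\alpha\tau_0\max_{s<k}\|dx_s\|_{\rm sg},\qquad\|dx_k\|_{\rm sg}\le C+Cr\big(1+\max_{s\le k}\|h_s\|_{\rm sg}\big).$$

If $\alpha r\tau_0$ is small, induction on $k$ gives

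$$\|dx_k\|_{\rm sg}\le C(1+r).\tag{14}$$

Put $\mathcal E_k=\exp\big(C\alpha\Delta\sum_{j<k}(|dx_j|+r)\big)$. Its exponent has subgaussian norm at most $C\alpha(1+r)\tau_0$. So $\mathbb E\mathcal E_k^2\le4$ for small $\tau_0$.

*Responses.* For a derivative $\partial$ in any hatted variable, (12) gives

$$|\partial h_k|\le|\partial\hat h_k|+\alpha\Delta\sum_{j<k}|\partial\,dh_j|,$$

$$|\partial\,dh_j|\le C|dx_j|\,|\partial h_j|+C|\partial\widehat{dx}_j|+C\sum_{i\le j}\operatorname{Lip}(R_{ji})\,|\partial h_i| .$$

Fix $s$ and put $H_k=\max_{j\le k}|\partial h_j/\partial\widehat{dx}_s|$. Then

$$H_k\le C\alpha\Delta+C\alpha\Delta\sum_{j<k}(|dx_j|+r)H_j .$$

Discrete Grönwall gives $H_k\le C\alpha\Delta\mathcal E_k$, and hence

$$|A_{ks}|\le C\alpha\Delta.\tag{15}$$

Next put $H'_k=\max_{j\le k}\sum_s|\partial h_j/\partial\hat h_s|$. The same inequalities give $H'_k\le\mathcal E_k$ and

$$\sum_s|\partial\,dh_k/\partial\hat h_s|\le C(|dx_k|+r)\mathcal E_k .$$

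By Cauchy–Schwarz and (14),

$$\sum_s|D_{ks}|\le C(1+r).\tag{16}$$

*Closing the induction.* For a large constant $C_0$, set

$$\alpha_2=C_0,\quad\alpha_{l+1}=C_0(1+\alpha_l),\qquad r_L=0,\quad r_{l-1}=C_0(1+r_l).$$

Then choose $\tau_0$ small enough for every layer.

We verify (13) in program order. At step $k$ the program runs forward through the layers and then backward. Bound (15) in layer $l$ uses only the maps $P^l_{js}$ with $j\le k$ and $R^l_{js}$ with $j<k$. These are already controlled, and (15) yields (13) for $P^{l+1}_{ks}$. Bound (16) additionally uses $R^l_{ks}$, which is controlled once the backward pass reaches layer $l$. It yields (13) for $R^{l-1}_{ks}$. So (13), and with it (14), holds throughout. ∎

### B.2 EXISTENCE AND UNIQUENESS

By continuity and Lemma A.2, $\mathcal K_\Theta$ is $c$-stable, with one constant $c$, for all $\Theta$ in a closed ball about zero. Call its zero $u(\Theta)$. By (10), the field $\Theta\mapsto b(\psi_\Theta,u(\Theta))$ is bounded and continuous on that ball.

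Run (11) with $u_k=u(\Theta_k)$ and interpolate linearly. After decreasing $\tau_0$, the path stays in the ball on $[0,\tau_0]$. Lemma B.1 gives $T_M(\Theta_k)\le Ce^{-cM^2}$.

Let $e(\tau)$ be the distance between the paths with steps $\Delta$ and $\Delta'$. By (9) and (10),

$$e(\tau)\le C\int_0^\tau\Big(M\big(e(s)+\Delta+\Delta'\big)+e^{-cM^2}\Big)ds .$$

Hence $\sup e\le Ce^{CM\tau_0}\big(M(\Delta+\Delta')+e^{-cM^2}\big)$. Letting $\Delta,\Delta'\to0$ and then $M\to\infty$ shows that the paths are uniformly Cauchy. Their limit solves (5), because the field is continuous. It is regular, because $T_M$ is continuous.

Finally, compare any solution with a regular one, using the regular one as $\bar\Theta$ in (9) and (10). The same estimate holds with $\Delta=\Delta'=0$. Letting $M\to\infty$ proves uniqueness. ∎

## C PROOF OF THEOREM 5.3

In this appendix, constants depend only on the network, the data, the optimizer and the regular solution.

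### C.1 SETUP

Fix $M\ge1$, an integer $K$, and $\iota\in(0,1)$. We may assume $\tau>0$. Put $\Delta=\tau/K$ and $t_k=t(k\Delta)$.

Choose $J\ge1$ with $\lambda^J\le\iota$, and set $\eta^*=\iota/(2J)$. If $\eta_\infty\le\eta^*$, there is $t_*$, independent of $n$, such that for $t\ge t_*$,

$$J\eta_t\le\iota,\qquad|Q_t(g)-Q(g)|\le\iota|g|_\lambda .$$

Let $\bar\Theta_k$ be lifts of $\mathring\Theta_{k\Delta}$ that depend only on the initialization, with $\bar\Theta_0=0$. For a constant $C_1$ fixed below, define

$$\rho_0=M\Delta+e^{-cM^2}+\sqrt\iota,\qquad\rho_k=(1+C_1M\Delta)^k\rho_0,\qquad E_k=\frac{\rho_k-\rho_0}{M}.$$

Thus $E_{k+1}=E_k+C_1\Delta\rho_k$ and $\rho_k\le e^{C_1M\bar\tau}\rho_0$. Choose $M$ large, then $K$ large and $\iota$ small. This makes all the $\rho_k$ as small as we wish, uniformly in $\tau\le\bar\tau$.

We prove by induction on $k\le K$ that

$$\mathbb P\big(\|\Theta_{t_k}-\bar\Theta_k\|\le E_k\big)\to1,\qquad f_{t_k}=o_P(\Lambda).\tag{17}$$

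For $k=0$ this holds because $F_0\to0$.

### C.2 ONE BLOCK

Assume (17) up to $k$, and consider the steps $t_k\le t<t_{k+1}$. The bounds below hold with probability tending to one. Write $\rho=\rho_k$, $\bar u=\mathring u_{k\Delta}$, $\bar\psi=\psi_{\bar\Theta_k}$ and $\mathcal K=\mathcal K_{\mathring\Theta_{k\Delta}}$. Let $q_t$ be the value of $Q_t$ in (3).

While the weights have stayed in a fixed ball, $\|q_t\|\le C$. In that case

$$\|\Theta_{t+1}-\Theta_t\|\le C\eta_t/\Lambda,\qquad|f_{t+1}-f_t|\le C\eta_t .$$

For small $\Delta$, this and the induction hypothesis keep the weights in a fixed ball through the end of the block. They also give $\|\Theta_t-\bar\Theta_k\|\le E_k+C\Delta$ within the block. Lemma A.3 and regularity give $T_M(\bar\Theta_k)\le Ce^{-cM^2}$. So by (9),

$$\|\psi_\Theta-\bar\psi\|\le C\rho\quad\text{on each segment }[\Theta_t,\Theta_{t+1}]\text{ of the block}.\tag{18}$$

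Lemma A.3 also gives $\mathcal K_{\bar\Theta_k}(u)\to\mathcal K(u)$ in probability. The convergence is uniform in $u$, since these maps are uniformly Lipschitz.

Discard the first $t_*+J$ steps of the block. They change $f$ by $O(1)$ and $\Theta$ by $o(1)$.

**Removing the memory.** Let $\mathcal F_t$ be generated by the initialization and the batches before step $t$. Define

$$\tilde q_t=Q\big(\chi_t(u_{t-J})\cdot\bar\psi,\ \dots,\ \chi_{t-J}(u_{t-J})\cdot\bar\psi,\ 0,\dots\big),\qquad\zeta_t=\tilde q_t-\mathbb E[\tilde q_t\mid\mathcal F_{t-J}] .$$

In passing from $q_t$ to $\tilde q_t$, replacing $Q_t$ by $Q$ costs $C\iota$ in norm. Truncating the history costs $C\lambda^J$, and freezing $u$ costs $CJ\eta_{t-J}$. Freezing $\psi$ costs $C\rho$, by (18).

The batches in $\tilde q_t$ are independent of $\mathcal F_{t-J}$. Its conditional mean is therefore within $C\lambda^J$ of $b(\bar\psi,u_{t-J})$. Using (8), we obtain

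$$\|q_t-b(\bar\psi,u_t)-\zeta_t\|\le C\rho.\tag{19}$$

Put $\mu_t=(u_{t-J}-\bar u)\cdot\langle\bar\psi,\zeta_t\rangle$. Both $\zeta_t$ and $\mu_t$ are bounded in terms of $\|\bar\psi\|$ alone. Along each residue class modulo $J+1$, they are martingale differences. Also $\sum\eta_t^2=O(\Lambda)$ over the block. Doob's inequality, conditional on the initialization, gives

$$\max_I\Big\|\sum_{t\in I}\eta_t\zeta_t\Big\|+\max_I\Big|\sum_{t\in I}\eta_t\mu_t\Big|=O_P(\sqrt\Lambda),\tag{20}$$

where $I$ ranges over intervals of retained steps.

**Controlling the outputs.** Integrate the gradient of $F$ along one step. By (18) and (19),

$$f_{t+1}-f_t=-\eta_t\big(\mathcal K(u_t)+\langle\bar\psi,\zeta_t\rangle+O(\rho)\big).$$

Let $U(f)=\sum_i\big(\log(1+e^{f_i})-\bar u_if_i\big)$. Its gradient at $f_t$ is $u_t-\bar u$, and its Hessian is bounded. Since $\bar u\in[c,1-c]^N$, we have $c|f|_1\le U(f)\le|f|_1+N$. Stability of $\mathcal K$ gives

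$$U(f_{t+1})-U(f_t)\le\eta_t\big(-c|u_t-\bar u|^2+C\rho|u_t-\bar u|+C\iota-\mu_t\big).$$

The term $C\iota$ covers the Taylor remainder and the delay in $\mu_t$. As $\iota\le\rho^2$,

$$U(f_{t+1})-U(f_t)\le\eta_t\big(-\tfrac c2|u_t-\bar u|^2+C\rho^2-\mu_t\big).\tag{21}$$

Whenever $|f_t|_\infty$ exceeds a suitable constant, $|u_t-\bar u|\ge c/2$. For small $\rho$, the first two terms in the bracket of (21) then have negative sum. Sum (21) from just after the last step at which $|f_t|_\infty$ is below that constant, or from the first retained step if there is none. By (20) and the induction hypothesis, $U(f_{t_{k+1}})=o_P(\Lambda)$. This proves the second part of (17) for $k+1$.

Summing (21) over all retained steps, and using $U\ge0$, gives

$$\frac1\Lambda\sum\eta_t|u_t-\bar u|^2\le C\Delta\rho^2+o_P(1).$$

By Cauchy–Schwarz,

$$\frac1\Lambda\sum\eta_t|u_t-\bar u|\le C\Delta\rho+o_P(1).\tag{22}$$

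**Controlling the weights.** Combining (8), (19), (20) and (22),

$$\|\Theta_{t_{k+1}}-\Theta_{t_k}+\Delta\,b(\bar\psi,\bar u)\|\le C\Delta\rho+o_P(1).$$

By (9) and (10), both $\mathring u$ and the velocity of the flow vary by at most $C\rho_0$ on $[k\Delta,(k+1)\Delta]$. Lemma A.3 therefore gives

$$\|\bar\Theta_{k+1}-\bar\Theta_k+\Delta\,b(\bar\psi,\bar u)\|\le C\Delta\rho_0+o_P(1).$$

Hence $\|\Theta_{t_{k+1}}-\bar\Theta_{k+1}\|\le E_k+C\Delta\rho_k+o_P(1)$. This $C$ does not depend on $C_1$. Taking $C_1=2C$ completes the induction.

### C.3 CONCLUSION

At $k=K$ the weight error is at most $\rho_K$. Summing (22) over the blocks, and using the bound on the variation of $\mathring u$, bounds the prediction error by $C\bar\tau\rho_K+o_P(1)$. Choose the parameters so that the total is below $\delta$. By Lemma A.3, the choice of lift does not matter. ∎

## D PROOFS FOR SECTION 4

Theorem 4.3 follows from Theorems 5.3 and 5.4, Lemma A.3, and the Lipschitz bounds on the forward pass in Lemma A.1.

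### D.1 ADAM IS ADMISSIBLE

Cauchy–Schwarz and our condition on $\beta_1,\beta_2$ give $|m|\le C\sqrt v$. Also $(1-\beta_2)\beta_2^sg_s^2\le v$. Therefore

$$\partial_sQ=\frac{(1-\beta_1)\beta_1^s}{(v+\epsilon^2)^{1/2}}-\frac{(1-\beta_2)\beta_2^s\,mg_s}{(v+\epsilon^2)^{3/2}}$$

is bounded by $C\lambda^s$, with $\lambda=\max(\sqrt{\beta_2},1/2)$. It is continuous, since $m$ and $\sqrt v$ are Lipschitz for $|\cdot|_\lambda$. Bias correction multiplies $Q$ by a bounded factor that tends to one uniformly in $g$.

### D.2 PROOF OF PROPOSITION 4.4

We prove a uniform version, which Theorem 4.7 will also use.

**Lemma D.1.** *Let $\mathfrak M$ be a weakly compact family of finite measures on $\mathbb R^N$ with uniformly bounded fourth moments. Suppose none is supported on a proper linear subspace. There are $\delta_0,c>0$ such that, for Adam with $(1-\beta_2)/B\le\delta_0$, the map $u\mapsto\int\psi\,b(\psi,u)\,d\pi(\psi)$ is $c$-stable for every $\pi\in\mathfrak M$.*

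*Proof.* Otherwise there is a sequence of instances with $(1-\beta_2)/B\to0$ whose $j$th map is not $1/j$-stable. Pass to a subsequence along which $\pi$ and $1/B$ converge.

Put $g=\chi(u)\cdot\psi$. Then $\mathbb Eg^2$ converges to a polynomial $S(\psi,u)\in[0,|\psi|^2]$. The variances of $g^2$ and $g\nabla_ug$ are $O(|\psi|^4/B)$. So the variances of $v$ and $\nabla_uv$ are $O\big(|\psi|^4(1-\beta_2)/B\big)$. We have

$$\nabla_ub=\mathbb E\Big[\frac{\nabla_um}{(v+\epsilon^2)^{1/2}}-\frac{m\nabla_uv}{2(v+\epsilon^2)^{3/2}}\Big],$$

with $|m|,|\nabla_um|\le|\psi|$ and $|\nabla_uv|\le2\sqrt v\,|\psi|$. It follows that $b$ and $\nabla_ub$ converge to

$$b_\infty=\frac{(u-p)\cdot\psi}{N\sqrt{S+\epsilon^2}}$$

and its gradient, locally uniformly in $\psi$ and uniformly in $u$. Both are bounded by $C(1+|\psi|^2)$, with $C$ depending only on $\epsilon$.

The fourth-moment bound now gives convergence of the maps in $C^1$. The limit $\mathcal K_\infty$ satisfies

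$$(u-p)\cdot\mathcal K_\infty(u)\ge\frac1N\int\frac{((u-p)\cdot\psi)^2}{\sqrt{|\psi|^2+\epsilon^2}}\,d\pi\ge c|u-p|^2 .$$

So $\mathcal K_\infty$ is stable, and Lemma A.2 gives a contradiction. ∎

We now record the structure at initialization. Each $h_i^l$ is a nondegenerate Gaussian. Since $h^2$ has covariance $\Sigma$, it has full support in $\mathbb R^N$.

Each $dx^l$ is a centered Gaussian vector independent of $h^l$, and its coordinates have positive variance. This is clear for $l=L$. It passes to the layer below because the correction in (4) has coefficient $\mathbb E[\phi''(h_i^l)\,dx_i^l]=0$.

Suppose $z\cdot\psi=0$ almost surely in layer $2$. Linear independence of the $x_i^1$ gives $z_i\,dh_i^2=0$ for each $i$, so $z=0$. Proposition 4.4 follows by applying Lemma D.1 to the sum of the laws of the $\psi^l$. ∎

### D.3 PROOF OF THEOREM 4.5

A dot denotes the derivative of the flow at $\tau=0$. Since $\phi'$ is bounded and continuous, the chain rule holds in $L^2$:

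$$\dot h^l=W^l\dot x^{l-1}+\dot\Theta^lx^{l-1},\qquad\dot x^l=\phi'(h^l)\odot\dot h^l,\qquad\dot x^1=0 .$$

These are all program variables. We claim that, for some $i$ and every $l\ge2$, the variable $\dot x_i^l$ is not almost surely a function of $h^l$. In particular it is nonzero.

**Layer 2.** Put $V_i(z,u)=\mathbb E[b(z\odot x^1,u)\,x_i^1]$, and write $u=\mathring u_0$, $h=h^2$ and $G=dx^2$. Then

$$\dot x_i^2=-\phi'(h_i)\,V_i\big(G\odot\phi'(h),u\big).$$

This expression is continuous in $(G,h)$ and vanishes at $G=0$. The support of $(G,h)$ is a linear subspace times $\mathbb R^N$. If the claim fails at layer 2 for every $i$, the expression therefore vanishes on that whole support.

Fix a $G$ in the support with no zero coordinate. Replace it by $sG$ and let $s\to0$. By (6), the coefficient of $s$ gives

$$\phi'(h_i)\sum_j\Sigma_{ij}(u_j-p_j)G_j\phi'(h_j)=0\qquad\text{for all }h\text{ and }i.$$

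As $\phi'$ is continuous and nonconstant, it takes two distinct nonzero values. Varying only $h_i$ gives $\Sigma_{ii}(u_i-p_i)G_i=0$. Thus $u=p$.

By (7), the coefficient of $s^3$ now gives

$$\phi'(h_i)\sum_j\mathbb E[x_i^1(x_j^1)^3]\,\kappa_jG_j^3\phi'(h_j)^3=0 .$$

Varying $h_i$ again yields $\kappa_i\,\mathbb E[(x_i^1)^4]=0$ for every $i$. This contradicts $\kappa\ne0$.

**Higher layers.** Suppose $\dot x_i^{l-1}$ is not a function of $h^{l-1}$. Then it lies outside the span of the $x_j^{l-1}$. So the Gaussian part of $W^l\dot x_i^{l-1}$ has a nondegenerate component independent of $(h^l,dx^l)$.

The other terms in $\dot h_i^l$ are the correction in (4) and $\dot\Theta^lx_i^{l-1}$. Both are functions of $dh^l$, so they cannot cancel that component. Since $\phi'(h_i^l)\ne0$ with positive probability, the claim passes to layer $l$.

**Finite width.** We have shown that $2c\tau\le\|\mathring x_\tau^l-\mathring x_0^l\|\le C\tau/2$ for small $\tau$ and suitable $c,C$. Apply Theorem 5.3 with $\delta$ a small multiple of $\tau$. Lemmas A.1 and A.3 then give the stated bounds.

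If every $\nu_i$ is symmetric, then $\chi(p)$ is symmetric. Adam's $Q$ is odd, so $b(\cdot,p)=0$. Hence $\mathring\Theta=0$, $\mathring u=p$ solves (5), and by uniqueness it is the flow. ∎

### D.4 PROOF OF PROPOSITION 4.6

Put $e_t=\|\Theta_t\|$ and work until $e_t$ first exceeds one. Apply (9) along the segment from $0$ to $\Theta_t$, with $\bar\Theta=0$. This gives

$$\langle\psi_{\Theta_t},\Theta_t\rangle=\frac{f_t-f_0}{\Lambda}+O\big(Me_t^2+T_M(0)\,e_t\big).$$

The batch loss is convex and nonnegative in the outputs. So $\chi_t(u_t)\cdot(f_t-f_0)\ge-|f_0|_\infty-1$, and $|f_0|_\infty+1=o_P(\Lambda)$. Expanding the square in (3),

$$e_{t+1}^2\le e_t^2+\frac{C\eta_t}{\Lambda}\big(Me_t^2+T_M(0)^2+o_P(1)\big),$$

where the $o_P(1)$ term is uniform in $t$.

The limiting backward pass at initialization is Gaussian, so $T_M(0)\le Ce^{-cM^2}$ with probability tending to one. By Grönwall's inequality, $e_t^2\le e^{CM\tau}\big(Ce^{-2cM^2}+o_P(1)\big)$ for $t\le t(\tau)$. Let $n\to\infty$ and then $M\to\infty$. ∎

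### D.5 PROOF OF THEOREM 4.7

For $L=2$ and any $\Theta$, the tangent feature has the law of $a\,z\odot x^1$. Here $a\sim\mathcal N(0,1)$, the vector $z=\phi'(h^2)$ lies in $[\inf\phi',\sup\phi']^N$, and $(a,z)$ is independent of $x^1$.

The set $\mathfrak P$ of all laws of $(a,z)$ with this marginal and this range is weakly compact. The resulting laws of $\psi$ satisfy the hypotheses of Lemma D.1, since $\Sigma$ is positive definite and $z$ has no zero coordinate.

So for small $(1-\beta_2)/B$, every $\mathcal K_\Theta$ is $c$-stable with one constant $c$. The velocity is uniformly bounded, and $dx^2=a$ always has Gaussian tails. The argument of Appendix B.2 therefore gives a unique regular solution on every finite interval. Theorem 5.3 applies to it.

For the speed, observe that

$$\|\partial_\tau\mathring x^2_\tau\|^2=\mathbb E\,|z\odot V(az,\mathring u_\tau)|^2 .$$

The right side is a continuous function of the law of $(a,z)$ and of $u$, on the compact set $\mathfrak P\times[0,1]^N$. It suffices to show that this function never vanishes.

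Suppose it vanishes for some law and some $u$. The support of that law contains points $(a_j,z_j)$ with $0\ne a_j\to0$ and $z_j\to z$. At each of them $V(a_jz_j,u)=0$. Dividing by $a_j$ and using (6) gives $\Sigma\big(z\odot(u-p)\big)=0$, so $u=p$.

The linear term in (6) then vanishes identically. Dividing by $a_j^3$ and using (7) gives $\Sigma^{(3)}(\kappa\odot z\odot z\odot z)=0$. This forces $\kappa=0$, a contradiction. ∎

### D.6 PROOF OF PROPOSITION 4.8

The difference $\epsilon b-(u-p)\cdot\psi/N$ and its gradient in $u$ are $O(|\psi|^3/\epsilon^2)$. So as $\epsilon\to\infty$, the map $\epsilon\mathcal K_0$ converges in $C^1$ to $u\mapsto\Gamma(u-p)/N$. Here $\Gamma_{ij}=\langle\psi_i,\psi_j\rangle$ is positive definite. By Lemma A.2, $\mathcal K_0$ is stable for large $\epsilon$, and $\mathring u_0\to p$.

Let $\Pi$ project onto the orthogonal complement of $\psi_1,\dots,\psi_N$. The constraint in (5) says that $b=\Pi b$, and $\Pi$ removes the linear term of (6). By (7),

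$$-\frac{2\epsilon^3}{\gamma}\,\partial_\tau\mathring F_\tau(\xi)\Big|_{\tau=0}\ \longrightarrow\ H(\xi):=\sum_j\big\langle\psi(\xi),\ \kappa_j\psi_j^3-c_j\psi_j\big\rangle .$$

Here $\psi_j^3$ is an entrywise cube, and the constants $c_j$ do not depend on $\xi$. It remains to show that $H\ne0$ almost everywhere.

For $w\sim\mathcal N(0,I_d)$, put

$$k(\xi,\xi')=\mathbb E\sin(w\cdot\xi)\sin(w\cdot\xi')=e^{-(|\xi|^2+|\xi'|^2)/2}\sinh(\xi\cdot\xi').$$

Let $h=h^2$, which is a Gaussian process with covariance $k$. Then

$$\langle\psi(\xi),\psi_j\rangle=\mathbb E[\cos h(\xi)\cos h_j]\,k(\xi,\xi_j),$$

$$\langle\psi(\xi),\psi_j^3\rangle=\tfrac34\,\mathbb E[\cos h(\xi)\cos^3h_j]\,\big(3k(\xi,\xi_j)-k(\xi,3\xi_j)\big).$$

The cosine moments are finite sums of exponentials of covariances. Hence $H$ is real analytic.

Choose $i$ with $\kappa_i\ne0$, set $\xi=R\xi_i$, and let $R\to\infty$. The term $k(\xi,3\xi_i)$ has order $e^{-R^2/2+3R}$. Every other $k$ term in $H$ is exponentially smaller, because $|\xi_i\cdot\xi_j|<1$ for $j\ne i$. The cosine factor of the leading term tends to $e^{-1/4}\,\mathbb E\cos^3h_i>0$.

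Thus $H$ is not identically zero, and its zero set has measure zero. The statement about $f_{t(\tau)}(\xi)$ follows from Theorem 4.3. ∎
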